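# SPSA for Nondifferentiable Convex Optimization: Counterexamples and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—He, Fu, and Marcus stated that projected simultaneous perturbation stochastic approximation (SPSA) with finitely supported perturbations converges to a minimizer of any convex function. This note shows that the statement is false, even with Bernoulli perturbations and no noise, so it has no proof at full strength. We give a short proof of a corrected theorem. Assume a compact convex feasible set, the original gain and perturbation conditions, and noise that is centered given the past and the current perturbation and has a bounded conditional exponential moment. Then the iterates approach the set of minimizers almost surely if the objective is differentiable outside that set, or if the dimension is one. The same holds for every finite convex objective if the two measurement points receive a small common random shift. The proof uses one convexity inequality and one scalar drift argument.**

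***Index Terms*—Convex analysis, counterexample, randomized smoothing, simultaneous perturbation stochastic approximation (SPSA).**

## I. Introduction

Spall's SPSA algorithm [14] estimates a search direction from two noisy function values, whatever the dimension. Its classical convergence theory concerns differentiable objectives [2], [5], [14]. He, Fu, and Marcus [6, Prop. 2] stated that convexity alone is enough. Their argument interpolates the iterates in continuous time and passes to a projected differential inclusion.

Does their theorem have a simpler proof? As stated it has none, because it is false. Example 1 below refutes it. We therefore prove a corrected theorem, Proposition 2, which bounds the limiting error of the unchanged algorithm and gives three cases of exact convergence. One of these allows arbitrary nondifferentiability at the minimizers, the situation emphasized in [6]. The proof stays in discrete time and needs no reflection terms, compactness of paths, or differential inclusions.

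We know of no earlier refutation of [6]. The closest work is that of Khan and Yuan [7, Ex. 4.3]. They exhibit a maximum of three linear forms whose centered *coordinate* differences vanish at a nonminimizer, and Example 1 is an analog for Bernoulli directions. Ohzeki [10] observes that the mean Bernoulli SPSA direction at a fixed perturbation size need not be a gradient field. On the positive side, Paul and Bhatnagar [11] use differential inclusions to study almost sure convergence of a different method, based on Gaussian smoothing.

Several ingredients of our proof are known. The common random shift is due to Duchi *et al.* [4, Sec. 2.2], who bound the expected error of averaged iterates for rotationally symmetric perturbations. Comparing a uniform density with its translate is standard in randomized smoothing [3]. Error bounds of the form "bias times diameter" occur in Nedić and Bertsekas [9]. The noise is controlled by the exponential estimates of Kushner and Yin [8, Sec. 5.3], applied on blocks as in Benaïm [1, Sec. 4].

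To fix the setting, let $f:R^r\to R$ be convex, and let $H$ be a nonempty compact convex set of diameter $D$. Write $f^*=\min_H f$, and let $S\subset H$ be the set on which this minimum is attained. Starting from $\theta_0\in H$, consider

$$\theta_{k+1}=\Pi_H(\theta_k-\alpha_kY_k),\qquad Y_k=[\Delta_k^{-1}]\,\frac{f(y_k+c_k\Delta_k)-f(y_k-c_k\Delta_k)+\xi_k}{2c_k}. \tag{1}$$

Here $\Pi_H$ is the Euclidean projection, $[\Delta_k^{-1}]$ is the vector of reciprocals of the entries of $\Delta_k$, and $\xi_k$ is the difference of the two measurement errors. We consider two choices of $y_k$.

- *Plain SPSA*, the algorithm of [6], has $y_k=\theta_k$.
- *Shifted SPSA* has $y_k=\theta_k+\sqrt{c_k}\,U_k$, where $U_k$ is uniform on $[-1,1]^r$ and independent of the past and $\Delta_k$ jointly.

Perturbations are called *Bernoulli* if each $\Delta_k$ is uniform on $\{-1,1\}^r$ and independent of the past.

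The claim of [6, Prop. 2] is that plain SPSA converges to a point of $S$ with probability one (w.p.1). Its hypotheses, discussed in Section II, allow any box $H$, any nonconstant convex $f$, Bernoulli perturbations, zero noise, and the gains

$$\alpha_k=(k+1)^{-1},\qquad c_k=(k+1)^{-1/6}. \tag{2}$$

*Example 1:* Make these choices with $H=[-4,4]^3$, $\theta_0=0$, and

$$f(x)=\max\{3x_1+x_3,\ -3x_2-x_3,\ 3x_2-x_1\}.$$

The three linear forms take the following values.

| $z$ | $(1,1,1)$ | $(1,1,-1)$ | $(1,-1,1)$ | $(1,-1,-1)$ |
|---|---|---|---|---|
| values at $z$ | $4,-4,2$ | $2,-2,2$ | $4,2,-4$ | $2,4,-4$ |

In each column the maximum is the negative of the minimum. Hence $f(cz)=f(-cz)$ for all $z\in\{-1,1\}^3$ and $c>0$. By induction, $Y_k=0$ and $\theta_k=0$ for every $k$. But $f(-2,-1,4)=-1<0=f(0)$, so the limit is not a minimizer. □

## II. Subgradients and the Mean SPSA Direction

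Let $\mathcal F_k$ be the history before step $k$, including $\theta_k$, and write $E_k=E[\,\cdot\mid\mathcal F_k]$. Put $\beta_k=\alpha_k/c_k^2$. We use the following conditions, in which $A,B,\gamma,K$ are positive constants.

C.1) The gains are deterministic and positive, $c_k\to0$, $\sum_k\alpha_k=\infty$, and $\sum_k e^{-\mu/\beta_k}<\infty$ for every $\mu>0$.

C.2) $|\Delta_k|\le A$, $|[\Delta_k^{-1}]|\le B$, and $E_k([\Delta_k^{-1}]\Delta_k^T)=I$.

C.3) $E_k([\Delta_k^{-1}]\xi_k)=0$ and $E_ke^{\gamma|\xi_k|}\le K$.

Condition C.1) forces $\beta_k\to0$ and $\alpha_k\to0$.

The hypotheses of [6] imply C.1)–C.3) under their usual reading: conditioning is on the whole past, the moment generating function bound holds for small arguments of both signs, and the noise is centered given the past and $\Delta_k$. Some such centering is necessary. For instance, if $r=1$ and $\xi_k=\Delta_k=\pm1$, the iterates go to the left endpoint of $H$ whatever $f$ is. The paper [6] also assumes that $H$ is a box, that the perturbations have finite support, and a regularity condition B.4) that holds whenever $\beta_k$ is nonincreasing. Our convergence proof needs none of these three assumptions.

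We recall some elementary facts about a finite convex function [13, Secs. 10, 23, 25]. It is Lipschitz on bounded sets. Its subdifferential $\partial f(y)$ is nonempty and compact, and is a singleton exactly where $f$ is differentiable. Finally,

$$\frac{f(y+cz)-f(y)}{c}\ \downarrow\ \max_{g\in\partial f(y)}z^Tg\qquad\text{as }c\downarrow0. \tag{3}$$

Let $L$ be a Lipschitz constant for $f$ on an open ball containing $H$ and all possible measurement points. Define

$$G_c(y,z)=\frac{f(y+cz)-f(y-cz)}{2c},\qquad J_c(y,z)=\frac{f(y+cz)+f(y-cz)-2f(y)}{2c}.$$

For $g\in\partial f(y)$, the two numbers $f(y\pm cz)-f(y)\mp cz^Tg$ are nonnegative. Their difference is therefore at most their sum in absolute value, which says that

$$|G_c(y,z)-z^Tg|\le J_c(y,z)\qquad\text{for every }g\in\partial f(y). \tag{4}$$

In (4), $g$ can be chosen *before* $z$. By contrast, the subgradient $\tilde g_k$ constructed in [6, Lemma 1] depends on $\Delta_k$, and this invalidates the claim of [6, Lemma 2] that $(I-[\Delta_k^{-1}]\Delta_k^T)\tilde g_k$ is a martingale difference. In Example 1 one has $\Delta_k^T\tilde g_k=0$, so this term equals $\tilde g_k\in\partial f(0)$. Its inner product with $(-2,-1,4)$ is always at most $-1$.

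We measure nondifferentiability away from the minimizers by

$$w=\sup_{x\in H\setminus S}\operatorname{diam}\partial f(x),$$

with $w=0$ if $S=H$.

*Lemma 1:* Assume C.1)–C.3), and consider one of the following cases:

a) plain SPSA, with $b=ABw/2$ and $Q$ any compact subset of $H\setminus S$;

b) plain SPSA with $r=1$, $b=0$, and $Q=H$;

c) shifted SPSA, with $b=0$ and $Q=H$.

There is a deterministic sequence $\varepsilon_k\to0$ such that, on $\{\theta_k\in Q\}$ and for all $x\in H$,

$$(E_kY_k)^T(\theta_k-x)\ge f(\theta_k)-f(x)-b|\theta_k-x|-\varepsilon_k. \tag{5}$$

In cases b) and c), $\varepsilon_k=O(\sqrt{c_k})$.

*Proof:* For $y$ in the ball above and $g\in\partial f(y)$, the subgradient inequality and $|g|\le L$ give

$$g^T(\theta_k-x)\ge f(\theta_k)-f(x)-2L|y-\theta_k|. \tag{6}$$

By C.3), $E_kY_k=E_k([\Delta_k^{-1}]G_{c_k}(y_k,\Delta_k))$.

In case b), the quantity inside this expectation is the slope of the chord of $f$ between $\theta_k\pm c_k\Delta_k$. It is thus a subgradient at a point within $Ac_k$ of $\theta_k$, and (6) gives (5).

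In the other cases, let $g_k$ be the subgradient of least norm at $y_k$, which is a Borel function of $y_k$. Given $\mathcal F_k$, it is independent of $\Delta_k$, so $E_k([\Delta_k^{-1}]\Delta_k^Tg_k)=E_kg_k$. By (4),

$$|E_kY_k-E_kg_k|\le B\,E_kJ_{c_k}(y_k,\Delta_k). \tag{7}$$

In view of (6), it remains only to bound the right side of (7).

In case a), (3) shows that for $y\in Q$ and $|z|\le A$,

$$J_c(y,z)\ \downarrow\ \tfrac12\max_{g,g'\in\partial f(y)}z^T(g-g')\le Aw/2.$$

By Dini's theorem, the continuous functions $\max\{J_c-Aw/2,0\}$ tend to zero uniformly on this compact set of pairs $(y,z)$. Hence the right side of (7) is at most $b+o(1)$, uniformly on $\{\theta_k\in Q\}$.

In case c), fix $c=c_k$ and $z=\Delta_k$, and put $\psi(y)=(f(y+cz)-f(y))/(2c)$. Then $J_c(y,z)=\psi(y)-\psi(y-cz)$. The average of $J_c(y_k,z)$ over $U_k$ is therefore the difference between the averages of $\psi$ over a cube of side $2\sqrt c$ and over its translate by $-cz$. On both cubes $|\psi|\le LA/2$. The fraction of either cube lying outside the other is at most

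$$\sum_i\frac{c|z_i|}{2\sqrt c}\le\frac{A\sqrt{rc}}2.$$

Thus the right side of (7) is $O(\sqrt{c_k})$, as is $|y_k-\theta_k|$. □

## III. A Basic Drift Criterion

The squared step will be handled through the truncation

$$R_k=\min\{\alpha_k|Y_k|^2,\ c_k|Y_k|\}.$$

*Lemma 2:* Assume C.1)–C.3). For either algorithm, there are constants $\gamma_1,K_1>0$ such that

$$E_ke^{\gamma_1c_k|Y_k|}\le K_1. \tag{8}$$

Moreover, $E_kR_k=O(\beta_k)$ with a deterministic constant. W.p.1, $\alpha_k|Y_k|/c_k\to0$, and consequently $R_k=\alpha_k|Y_k|^2$ for all large $k$.

*Proof:* The bound $c_k|Y_k|\le B(LAc_k+|\xi_k|/2)$ gives (8). Hence $E_kR_k\le\beta_kE_k(c_k|Y_k|)^2=O(\beta_k)$. For every $\varepsilon>0$,

$$\Pr(\alpha_k|Y_k|/c_k>\varepsilon)=\Pr(c_k|Y_k|>\varepsilon/\beta_k)\le K_1e^{-\gamma_1\varepsilon/\beta_k}.$$

This is summable by C.1), and the Borel–Cantelli lemma applies. □

*Proposition 1:* Assume C.1)–C.3). Let $V_k\ge0$ be $\mathcal F_k$-measurable. Let $X_k$ be $\mathcal F_{k+1}$-measurable, with $|X_k|\le C(1+|Y_k|)$ for a constant $C$. Suppose that:

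i) w.p.1, $V_{k+1}\le V_k+\alpha_kX_k$ for all large $k$;

ii) for each $\varepsilon>0$ there is $\delta>0$ such that $E_kX_k\le-\delta$ on $\{V_k\ge\varepsilon\}$ for all large $k$.

Then $V_k\to0$ w.p.1.

*Proof:* The argument is given in the Appendix. □

## IV. The Corrected Convergence Theorem

*Proposition 2:* Let $f:R^r\to R$ be convex, let $H$ be nonempty, compact, and convex, and assume C.1)–C.3). The following hold w.p.1.

a) Plain SPSA satisfies

$$\limsup_{k\to\infty}f(\theta_k)\le f^*+\tfrac12ABDw. \tag{9}$$

In particular, $\operatorname{dist}(\theta_k,S)\to0$ if $f$ is differentiable at every point of $H\setminus S$.

b) If $r=1$, plain SPSA satisfies $\operatorname{dist}(\theta_k,S)\to0$.

c) In every dimension, shifted SPSA satisfies $\operatorname{dist}(\theta_k,S)\to0$.

In b) and c), if also $\sum_k(\alpha_k^2/c_k^2+\alpha_k\sqrt{c_k})<\infty$, as holds for the gains (2), then $\theta_k$ converges to a point of $S$.

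*Proof:* Take $b$ from the corresponding case of Lemma 1. Fix $\tau>0$, and put

$$\ell=f^*+(b+\tau)D,\qquad T=\{x\in H:f(x)\le\ell\},\qquad d(x)=\operatorname{dist}(x,T).$$

The set $T$ is compact and convex, and contains $S$.

We first derive an error bound of Robinson's type [12]. Given $x\in H\setminus T$, choose $x^*\in S$ and a point $y$ between $x^*$ and $x$ with $f(y)=\ell$. Chord slopes of a convex function increase along a line, so

$$\frac{f(x)-\ell}{d(x)}\ge\frac{f(x)-\ell}{|x-y|}\ge\frac{\ell-f^*}{|y-x^*|}\ge b+\tau. \tag{10}$$

Now let

$$V_k=d(\theta_k)^2,\qquad x_k=\Pi_T\theta_k,\qquad X_k=-2Y_k^T(\theta_k-x_k)+R_k.$$

Then $|X_k|\le(2D+c_k)|Y_k|$. Since $\Pi_H$ is nonexpansive, Lemma 2 gives, w.p.1 for all large $k$,

$$V_{k+1}\le|\theta_k-\alpha_kY_k-x_k|^2=V_k+\alpha_kX_k.$$

For $\varepsilon>0$, the set $\{x\in H:d(x)^2\ge\varepsilon\}$ is compact and disjoint from $S$. Thus (5) and (10) give, on $\{V_k\ge\varepsilon\}$,

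$$E_kX_k\le-2\big(f(\theta_k)-\ell-b\,d(\theta_k)\big)+o(1)\le-2\tau\sqrt\varepsilon+o(1).$$

By Proposition 1, $d(\theta_k)\to0$, and so $\limsup f(\theta_k)\le\ell$. Letting $\tau\downarrow0$ along a sequence gives $\limsup f(\theta_k)\le f^*+bD$. When $b=0$, every cluster point therefore lies in $S$. This proves a)–c).

For the last assertion we use the standard supermartingale argument. For $x\in S$, (5) and (8) yield

$$E_k|\theta_{k+1}-x|^2\le|\theta_k-x|^2+s_k,$$

where $s_k=O(\alpha_k\sqrt{c_k}+\alpha_k^2/c_k^2)$ is deterministic, nonnegative, and summable. The nonnegative supermartingale $|\theta_k-x|^2+\sum_{j\ge k}s_j$ converges. Hence, w.p.1, $|\theta_k-x|$ converges for all $x$ in a countable dense subset of $S$, and then for all $x\in S$. Taking $x$ to be a cluster point of $\theta_k$ finishes the proof. □

For Bernoulli perturbations, the error term in (9) is $rDw/2$. Its dependence on $Dw$ has the right order: rescaling $f$ and $H$ in Example 1 multiplies $Dw$ and the limiting error by the same factor.

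## V. Limits of Plain SPSA

Example 1 uses a special starting point and no noise. The next result shows that the failure depends on neither feature. It occurs in dimension two, with a strongly convex objective.

*Proposition 3:* Let $H=[-3,3]^2$, $a=(2,1)^T$, $e_1=(1,0)^T$, and

$$f(x)=|a^Tx|+\tfrac12|x-e_1|^2.$$

Use plain SPSA with Bernoulli perturbations. Assume C.1), C.3), $\alpha_k/c_k^3\to0$, and $c_{k+1}-c_k=o(\alpha_k)$; the gains (2) qualify. Then $\theta_k\to0$ w.p.1 from every starting point, whereas the unique minimizer is $x^*=(1/5,-2/5)^T$.

*Proof:* Since $a^Tx^*=0$ and $e_1-x^*=\frac25a$, we have $0\in\partial f(x^*)$. Strong convexity gives uniqueness.

Let $[t]_m=(|t+m|-|t-m|)/2$, which is $t$ clipped to $[-m,m]$. Put $p(t)=[t]_3-1$ and $q(t)=[t]_1-1$. Averaging (1) over the four perturbations gives

$$E_kY_k=\theta_k+h,\qquad h=\tfrac p2(1,1)^T+\tfrac q2(1,-1)^T,$$

where $p$ and $q$ are evaluated at $t=a^T\theta_k/c_k$. For every $t$ we have $pq\ge0$, $|q|\le|p|\le4$, and $tp\ge-1/4$. In particular,

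$$|h|^2=\frac{p^2+q^2}2\le p^2,\qquad p\,a^Th=\frac{3p^2+pq}2\ge\frac32p^2.$$

Define

$$\Psi(t)=\int_1^tp(u)\,du,\qquad W_c(x)=\tfrac12|x|^2+\tfrac c3\Psi(a^Tx/c).$$

Then $\nabla W_c(x)=x+\frac13p(a^Tx/c)\,a$. Using $\theta_k^Th\ge-(|\theta_k|^2+|h|^2)/2$, we obtain

$$\nabla W_{c_k}(\theta_k)^TE_kY_k=|\theta_k|^2+\theta_k^Th+\tfrac13p\,a^Th+\tfrac13c_ktp\ \ge\ \tfrac12|\theta_k|^2-\tfrac1{12}c_k. \tag{11}$$

We need three more properties of $W_c$.

- Since $|pa_i|/3<3$, the derivative $\partial W_c/\partial x_i$ has the sign of $x_i$ whenever $|x_i|\ge3$. Clipping one coordinate at a time shows that $W_c(\Pi_Hx)\le W_c(x)$.
- The gradient $\nabla W_c$ is Lipschitz with constant $1+5/(3c)$.
- The derivative $\partial W_c/\partial c=(\Psi(t)-tp(t))/3$, where $t=a^Tx/c$, is bounded. Indeed, it is continuous in $t$ and constant on each of $t\ge3$ and $t\le-3$.

Together with Lemma 2, these properties show that condition i) of Proposition 1 holds for $V_k=W_{c_k}(\theta_k)$ and

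$$X_k=-\nabla W_{c_k}(\theta_k)^TY_k+C\frac{R_k}{c_k}+C\frac{|c_{k+1}-c_k|}{\alpha_k},$$

with a suitable constant $C$. Also $|X_k|=O(1+|Y_k|)$, because $R_k/c_k\le|Y_k|$.

By (11), Lemma 2, and the assumptions on the gains, $E_kX_k\le-|\theta_k|^2/2+o(1)$. Since $0\le\Psi(t)\le4|t-1|$ and $H$ is bounded,

$$\tfrac12|\theta_k|^2\le V_k\le C'(|\theta_k|+c_k)$$

for a constant $C'$. The upper bound now gives condition ii). Hence $V_k\to0$, and the lower bound gives $\theta_k\to0$. □

In dimension three or more, no other choice of finitely many perturbation vectors repairs the original statement.

*Proposition 4:* Let $r\ge3$, and let $Z\subset R^r$ be a nonempty finite set of vectors with nonzero entries. There is a piecewise linear convex $f$ such that $0$ does not minimize $f$ on $H=[-1,1]^r$, yet noiseless plain SPSA with perturbations in $Z$ and any gains never leaves $\theta_0=0$.

*Proof:* Let $Z'=\{\pm z/|z|:z\in Z\}$. Choose a unit vector $v$ outside the finitely many proper subspaces spanned by at most two elements of $Z'$. Let $\pi$ be the orthogonal projection onto $v^\perp$. The unit vectors $n_z=\pi z/|\pi z|$, $z\in Z'$, are then well defined and distinct.

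Choose $u_z$ with $u_z^Tz=0$ and $u_z^Tv=1$, and put

$$f(x)=\max_{z\in Z'}(n_z-\varepsilon u_z)^Tx.$$

At $x=z'\in Z'$, the term indexed by $z'$ equals $|\pi z'|$. Every other term is smaller when $\varepsilon>0$ is small, because $n_z^Tn_{z'}<1$ for $z\ne z'$. Thus $f(z')=|\pi z'|=f(-z')$, and by positive homogeneity every SPSA difference at $0$ vanishes. However, $f(v)=-\varepsilon<f(0)$. □

Finally, convergence to the set $S$ cannot be strengthened to convergence to a point without a further assumption, such as uniqueness of the minimizer or the summability condition in Proposition 2.

*Example 2:* Let $r=1$, $H=[-2,2]$, and $f(x)=\max\{|x|-1,0\}$. Let all the $\Delta_k$ and $\xi_k$ be independent fair signs, and take $\alpha_k=(k+1)^{-2/3}$ and $c_k=(k+1)^{-1/6}$. The hypotheses of [6] hold.

By Proposition 2, w.p.1 any limit of $\theta_k$ lies in $[-1,1]$. On a path with limit in $[0,1]$, the projection is eventually inactive and the chord slope is eventually nonnegative. Hence, for large $k$,

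$$\theta_{k+1}\le\theta_k-\frac{\Delta_k\xi_k}{2\sqrt{k+1}}.$$

The subtracted terms are independent, symmetric, and bounded, and their variances have infinite sum. Their partial sums are therefore unbounded in both directions w.p.1, contradicting convergence. Limits in $[-1,0]$ are excluded symmetrically. Thus $\theta_k$ fails to converge w.p.1. □

## VI. Conclusion

Convexity alone does not make plain SPSA converge to a minimizer, because kinks away from the minimum can bias its mean direction. Inequality (4) bounds this bias by a second difference. Under C.1)–C.3), the bias is harmless if the objective is differentiable outside its minimizers or if the dimension is one. For a general finite convex objective, a common random shift removes it asymptotically, with the same gains, the same perturbations, and two measurements per step. We have not characterized all objectives for which plain SPSA succeeds.

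## Appendix
## Proof of Proposition 1

Discard finitely many indices so that $\alpha_k,c_k\le1$. Put $\eta_k=X_k-E_kX_k$. By (8), the centered variables $c_k\eta_k$ satisfy $E_ke^{\gamma_2c_k|\eta_k|}\le K_2$ for some constants $\gamma_2,K_2>0$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ then gives a constant $\sigma>0$ such that

$$E_ke^{uc_k\eta_k}\le e^{\sigma u^2}\qquad\text{for }|u|\le\gamma_2/2. \tag{12}$$

Partition the indices into consecutive finite blocks $N$ with $1\le\sum_{k\in N}\alpha_k\le2$. Let

$$\beta_N=\max_{k\in N}\beta_k,\qquad M_N=\max_{n\in N}\Big|\sum_{k\in N,\,k\le n}\alpha_k\eta_k\Big|.$$

Given $\rho>0$, set $\mu=\min\{\gamma_2/2,\ \rho/(4\sigma)\}$ and $u_k=\mu\alpha_k/(\beta_Nc_k)$ for $k\in N$. Then $u_k\le\mu$ and $\sum_{k\in N}u_k^2\le2\mu^2/\beta_N$. By (12), for either sign, the partial products over $N$ of

$$\exp\big(\pm\mu\alpha_k\eta_k/\beta_N-\sigma u_k^2\big)$$

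form a nonnegative supermartingale starting from one. The maximal inequality gives

$$\Pr(M_N\ge\rho)\le2e^{-(\mu\rho-2\sigma\mu^2)/\beta_N}\le2e^{-\mu\rho/(2\beta_N)}.$$

Different blocks attain $\beta_N$ at different indices, so C.1) makes these bounds summable. Hence $M_N\to0$ w.p.1.

Fix $\varepsilon>0$, and take $\delta\le\varepsilon$ as in ii). Work on a path where i) and ii) hold, $M_N\to0$, and $\alpha_kX_k\to0$. The last property holds w.p.1 by Lemma 2.

An index interval $[m,n)$ meets at most $2+\sum_{k=m}^{n-1}\alpha_k$ blocks, and each block contributes at most $2M_N$ to $\sum_{k=m}^{n-1}\alpha_k\eta_k$. Therefore, for all large $m$ and all $n\ge m$,

$$\sum_{k=m}^{n-1}\alpha_k\eta_k\le\frac\delta2\Big(1+\sum_{k=m}^{n-1}\alpha_k\Big).$$

If in addition $V_k\ge\varepsilon$ for $m\le k<n$, then i) and ii) yield

$$V_n\le V_m+\frac\delta2-\frac\delta2\sum_{k=m}^{n-1}\alpha_k. \tag{13}$$

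Since $V_n\ge0$ and $\sum_k\alpha_k=\infty$, it follows that $V_k<\varepsilon$ infinitely often. Every sufficiently late run of indices with $V_k\ge\varepsilon$ thus begins at an index $m$ with $V_{m-1}<\varepsilon$, and so

$$V_m\le\varepsilon+\alpha_{m-1}X_{m-1}\le2\varepsilon.$$

By (13), $V_n\le3\varepsilon$ throughout that run. Hence $\limsup V_k\le3\varepsilon$ w.p.1. Letting $\varepsilon\downarrow0$ along a sequence completes the proof. □
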